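\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={425pt,650pt},centering]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title[Exact flocking uniformly in the mesh size]
{Exact flocking of Rayleigh wave equations by bounded controls, uniformly in the mesh size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the periodic harmonic lattice with Rayleigh--Helmholtz friction and its continuum limit in dimension $n\le3$. If the pointwise bound on the control exceeds the peak propulsion force, we steer data of any size in $H^{s+1}\times H^s$, $s>(n+1)/4$, exactly to a translate of any strictly admissible flock, in a time bounded independently of the mesh size. For data of large size $R$, the optimal worst-case time is of order $R^{2/3}$. In the continuum, bounded controls supported in a region with the geometric control condition reach every regular, strictly admissible flock that can be held from that region, provided the total available force exceeds a constant independent of the data and the region. Finally, our time estimate fails for $n\ge5$, and the minimum-time function is discontinuous on every lattice with more than one site.
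\end{abstract}

\maketitle

\section{Introduction}

\subsection{Brief overview}
The Rayleigh--Helmholtz force
\[
f(v)=\alpha v-\beta v^3,\qquad \alpha,\beta>0,
\]
drives a particle toward the speed $\sqrt{\alpha/\beta}$. Particles of this kind joined by linear springs form an active harmonic lattice. Its continuum limit is the Rayleigh wave equation, a classical model of self-sustained vibrations \cite{Hall}.

Carrillo, Kalise, Rossi and Tr\'elat \cite{CKRT} steered self-propelled swarms to flocks with controls bounded by any $M$ larger than the peak propulsion force
\[
F_*=\max_{v\ge0}f(v)=\frac{2}{3\sqrt3}\sqrt{\frac{\alpha^3}{\beta}}.
\]
Under the same condition, Strikwerda, Tran and Tran \cite{STT} steered a fully actuated periodic lattice exactly to a prescribed flock. Their argument is finite dimensional. Its first phase lasts until all velocities and elastic forces are $O(h^2)$, where $h$ is the mesh size, and the duration of this phase is not estimated. The limit $h\to0$, controls acting on part of the system, and the continuity of the minimum-time function are not covered there.

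Whether controllability survives mesh refinement is a basic question for discrete waves, and the answer is often negative \cite{Zuazua}. Here the continuum problem is itself an obstacle. Large-data controllability is well developed for nonlinearities that depend on the displacement \cite{DLZ,CT,JL}. For nonlinearities that depend on the velocity, the results known to us in several dimensions need a globally Lipschitz nonlinearity or small data; see \cite{CLZ} and its references. The cubic term is not a compact perturbation. In dimension three, the classical a priori bound in $H^2\times H^1$ \cite{LS} is only scaling critical \cite{WY}. Moreover, the control has to be bounded pointwise, while the velocity it acts against need not be.

We obtain exact flocking in dimensions $n\le3$ with one time bound that is valid on all lattices and in the continuum. In the continuum we also localize the control.

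\subsection{Settings and main goals}
Let $h\in\{1/2,1/3,\dots\}\cup\{0\}$. For $h=1/D$, let $\Lambda_h=(h\Z/\Z)^n$, give each site the mass $h^n$, and put
\[
\Delta q(l)=h^{-2}\sum_{j=1}^n\big(q(l+he_j)-2q(l)+q(l-he_j)\big).
\]
For $h=0$, let $\Lambda_0=\T^n=(\R/\Z)^n$, with Lebesgue measure and the usual Laplacian. We consider real solutions of
\begin{equation}\label{eq:wave}
\begin{cases}
w_{tt}-\Delta w=f(w_t)+u&\text{in }\Lambda_h\times(0,\infty),\\
(w,w_t)(\cdot,0)=Z_0&\text{on }\Lambda_h,
\end{cases}
\end{equation}
with controls in $\cA_M=\{u\in L^\infty(\Lambda_h\times(0,\infty)):|u|\le M\}$.

For $h=0$, solutions are taken in the class $(w,w_t)\in C_t(H^1\times L^2)$, $w_t\in L^4_{t,\rm loc}L^4$. By the monotonicity method of \cite{LS}, they exist and are unique, also when a bounded Lipschitz function is added to $f$. The usual energy identity holds for every $z$ in this class with $z_{tt}-\Delta z\in L^{4/3}_{t,\rm loc}L^{4/3}$.

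We write $\|q\|_p$, $(p,q)$ and $\langle q\rangle$ for the $L^p$ norm, the inner product and the mean on $\Lambda_h$. The Fourier modes are $e^{2\pi i\xi\cdot l}$ with $\xi\in\Z^n$, where $-D/2<\xi_j\le D/2$ if $h>0$. The operator $\omega=(-\Delta)^{1/2}$ has the symbol
\[
\omega(\xi)=\frac2h\Big(\sum_j\sin^2\pi h\xi_j\Big)^{1/2}\quad(h>0),\qquad \omega(\xi)=2\pi|\xi|\quad(h=0),
\]
so that $4|\xi|\le\omega(\xi)\le2\pi|\xi|$. Let $A=(1+\omega^2)^{1/2}$, $\|q\|_{H^s}=\|A^sq\|_2$ and $X^s=H^{s+1}\times H^s$. For a state $Z=(w,v)$, set
\[
[Z]_s^2=\|\omega w\|_{H^s}^2+\|v\|_{H^s}^2,\qquad V(Z)=\tfrac12[Z]_0^2.
\]
Thus $V$ is the energy, and $[Z]_s$ is comparable to $\|(w-\langle w\rangle,v)\|_{X^s}$. Unless we say otherwise, constants, including those implicit in $\lesssim$ and $\asymp$, do not depend on $h$.

\begin{defn}
A flock is a function $\varphi(l,t)=\bar\varphi(l)+\bar vt$ with $\bar v\in\{0,\pm\sqrt{\alpha/\beta}\}$. It is strictly admissible if $\|\Delta\bar\varphi\|_\infty<M$. A control steers $Z_0$ to $\varphi$ in time $T$ if $w-\varphi$ is constant on $\Lambda_h\times[T,\infty)$.
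\end{defn}

The force that holds a flock is $-\Delta\bar\varphi$, so $\|\Delta\bar\varphi\|_\infty\le M$ is necessary. We address three questions.
\begin{itemize}
\item[(1)] Can a flock be reached in a time that stays bounded as $h\to0$, and can it be reached when $h=0$?
\item[(2)] Is it enough to act on part of the torus, with a bound $M$ that does not depend on the data?
\item[(3)] How large is the minimal time, and is it continuous in the data?
\end{itemize}

\subsection{Main results}

\begin{thm}\label{thm:main1}
Let $n\le3$, $s>(n+1)/4$ and $M>F_*$. There is $C=C(n,s,\alpha,\beta,M)$ with the following property. For every $h\in\{1/2,1/3,\dots\}\cup\{0\}$, every $Z_0\in X^s$, and every flock $\varphi$ with $\mu=M-\|\Delta\bar\varphi\|_\infty>0$, some $u\in\cA_M$ steers $Z_0$ to $\varphi$ in time
\begin{equation}\label{eq:time}
T\le C\Big(1+V(Z_0)^{1/3}+\log(1+[Z_0]_s)+\frac1\mu\Big).
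\end{equation}
\end{thm}

An open set $O\subset\T^n$ satisfies the \emph{geometric control condition} if it meets every straight line in $\T^n$. Such a set can have arbitrarily small measure $|O|$.

\begin{thm}\label{thm:main2}
Let $h=0$, $n\le3$ and $s>(n+1)/4$. There is $F^*=F^*(n,s,\alpha,\beta)$ with the following property. Assume that $O$ satisfies the geometric control condition and that
\[
M|O|>F^*.
\]
Let $\varphi$ be a strictly admissible flock with $\bar\varphi\in H^{s+1}$ and $\Delta\bar\varphi=0$ a.e.\ outside $O$. Then every $Z_0\in X^s$ is steered to $\varphi$ by some $u\in\cA_M$ that vanishes outside $O$, in time
\[
T\le C\big(1+V(Z_0)^{1/3}+\log(1+[Z_0]_s)\big),
\]
where $C$ does not depend on $Z_0$.
\end{thm}

As in \cite{STT}, let $U_h(Z)$ be the infimum of the times in which controls in $\cA_M$ take $Z$ into the set
\[
\Gamma_h=\big\{(w,v):\|\Delta w\|_\infty\le M,\ v\equiv\sqrt{\alpha/\beta}\ \text{ or }\ v\equiv-\sqrt{\alpha/\beta}\big\}.
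\]

\begin{thm}\label{thm:main3}
Let $M>F_*$.
\begin{itemize}
\item[(i)] If $n\le3$ and $s>(n+1)/4$, there is $C$ such that, for all $h$ (including $h=0$) and all $R\ge C$,
\[
C^{-1}R^{2/3}\le\sup_{[Z]_s\le R}U_h(Z)\le CR^{2/3}.
\]
\item[(ii)] If $n\ge5$, then $\sup_{V(Z)\le n}U_h(Z)\gtrsim h^{-(n-4)/4}$ for all small $h>0$.
\item[(iii)] For every $n$ and every $h\in\{1/2,1/3,\dots\}$, the function $U_h$ is discontinuous at some point of $\Gamma_h$.
\end{itemize}
\end{thm}

On a lattice, $[Z]_s\lesssim h^{-s}V(Z)^{1/2}$. Hence \eqref{eq:time} gives $U_h=O(\log(1/h))$ on sets of bounded energy. By (ii), the estimate \eqref{eq:time} is therefore false for $n\ge5$, whatever the value of $s$. Part (iii) answers the continuity question of \cite{STT} in the negative.

\subsection*{Organization of the paper}
Sections~\ref{sec:1} and~\ref{sec:2} contain the proofs of Theorems~\ref{thm:main1} and~\ref{thm:main2}. Section~\ref{sec:3} treats the minimum-time problem, and Section~\ref{sec:4} lists what remains open.

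\section{Proof of Theorem \ref{thm:main1}}\label{sec:1}

The control has three phases. First, a bounded feedback makes the energy decay and keeps a higher Sobolev norm bounded. The state then becomes small in $X^\sigma$ for some $\sigma>(n+1)/4$. For $n=2,3$ this does not make the velocity small pointwise, so the friction cannot simply be cancelled. Instead, in the second phase, we use dispersion to build a bounded control that stops the system exactly. The third phase moves the system from rest to the flock.

\subsection{The feedback phase}
Since $M>F_*$, we can fix $\kappa>0$ so small that
\[
u_*(r)=\int_0^r(\alpha+\kappa-3\beta\rho^2)_+\,d\rho
\quad\text{satisfies}\quad
\sup|u_*|=\frac2{3\sqrt3}\sqrt{\frac{(\alpha+\kappa)^3}{\beta}}\le M.
\]
With the feedback $u=-u_*(w_t)$, equation \eqref{eq:wave} becomes
\begin{equation}\label{eq:closed}
w_{tt}-\Delta w+g(w_t)=0,
\end{equation}
where $g=u_*-f$. Here $g(0)=0$ and $g'(r)=\max\{\kappa,3\beta r^2-\alpha\}$. In particular,
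\begin{equation}\label{eq:g}
g\in C^1(\R),\qquad g'(r)\gtrsim1+r^2,\qquad \sqrt{g'}\text{ is Lipschitz}.
\end{equation}

For $n\le3$ and $N\ge1$, the Hausdorff--Young and H\"older inequalities give
\begin{equation}\label{eq:sob}
\|q\|_4\le\|\omega q\|_2\Big(\sum_{\omega(\xi)\ge N}\omega(\xi)^{-4}\Big)^{1/4}\lesssim N^{-1/4}\|\omega q\|_2
\end{equation}
whenever $q$ has spectrum in $\{\omega\ge N\}$. Energy decay now follows from the standard multiplier argument; compare \cite{HZ}.

\begin{lem}\label{lem:decay}
Let $n\le3$, and let $w$ solve \eqref{eq:closed} for a continuous $g$ with $rg(r)\asymp r^2+r^4$. Then $V(t)=V(w(t),w_t(t))$ is nonincreasing. For $0<\epsilon<1$, we have $V(t)\le\epsilon$ as soon as $t\ge C(1+V(0)^{1/3}+\log(1/\epsilon))$.
\end{lem}

\begin{proof}
Let $v=w_t$, $\tilde w=w-\langle w\rangle$, $I=[t,t+\tau]$ and $E=V(t)$. As $\dot V=-(g(v),v)$, we have $\int_I(\|v\|_2^2+\|v\|_4^4)\lesssim E$. By \eqref{eq:sob}, $\|\tilde w\|_4\lesssim E^{1/2}$ on $I$. Integrate the identity
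\[
\frac d{dt}(\tilde w,v)=\|v-\langle v\rangle\|_2^2-\|\omega w\|_2^2-(\tilde w,g(v))
\]
over $I$, and use $|g(v)|\lesssim|v|+|v|^3$. This gives
\[
\tau V(t+\tau)\le\int_IV\lesssim E+\tau^{1/2}E+\tau^{1/4}E^{5/4}.
\]
So the energy is halved within time $C(1+E^{1/3})$. Consequently $J$ halvings take at most $C(J+V(0)^{1/3})$, and the claim follows.
\end{proof}

For $y\in\Lambda_h$, write $\delta_yq=q(\cdot+y)-q$. The next lemma shows that the friction is dissipative in $H^s$. For $s\le1$ this is the monotonicity behind \cite{LS}, an inequality of Stroock--Varopoulos type. Its analogue for $s=2$ and $g(r)=r^3$ is false \cite{LiSire}. When $n=3$ we need some $s>1$, on every lattice, and for the friction modified by the feedback. We do not seek the best range of $s$.

\begin{lem}\label{lem:diss}
Assume \eqref{eq:g}. There is $s_0=s_0(g)\in(1,9/8]$ such that, for $0<s\le s_0$, $y\in\Lambda_h$ and $v\in L^4(\Lambda_h)$,
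\begin{equation}\label{eq:diss}
\sum_{k\ge0}4^{-sk}\big(\delta_{2^ky}^2g(v),\delta^2_{2^ky}v\big)\ge0.
\end{equation}
\end{lem}

\begin{proof}
Let $\Theta(r)=\int_0^r\sqrt{g'}$. By \eqref{eq:g},
\begin{equation}\label{eq:theta}
|\Theta(r)-\Theta(r')|\asymp|r-r'|(1+|r|+|r'|)\ge|r-r'|^2.
\end{equation}
Abbreviate $\delta_k=\delta_{2^ky}$, and consider the bounded sequences
\[
B_k=\|\delta_k^2\Theta(v)\|_2^2,\quad Q_k=\|\delta_kv\|_4^4,\quad R_k=(\delta_kg(v),\delta_kv)-\|\delta_k\Theta(v)\|_2^2.
\]

\emph{Step 1.} We have
\[
(g(r)-g(r'))(r-r')-(\Theta(r)-\Theta(r'))^2=\frac12\int_{r'}^r\!\int_{r'}^r(\Theta'(a)-\Theta'(b))^2\,da\,db.
\]
Since $\Theta'$ is Lipschitz, $0\le R_k\lesssim Q_k$. Translation invariance gives
\[
(\delta_k^2p,\delta_k^2q)=4(\delta_kp,\delta_kq)-(\delta_{k+1}p,\delta_{k+1}q).
\]
Hence the $k$th inner product in \eqref{eq:diss} is $B_k+4R_k-R_{k+1}$, and the sum equals
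\[
\sum_{k\ge0}4^{-sk}B_k+4R_0-(4^s-4)\sum_{k\ge1}4^{-sk}R_k.
\]
This is nonnegative for $s\le1$. Since $4^s-4\to0$ as $s\to1$, it remains to prove that
\begin{equation}\label{eq:QB}
\sum_{k\ge0}4^{-sk}Q_k\lesssim\sum_{k\ge0}4^{-sk}B_k\qquad\text{uniformly for }1\le s\le9/8.
\end{equation}

\emph{Step 2.} Let $m\ge2$ and $v_0,\dots,v_m\in\R$. Define $\hat v_i$ by
\[
\Theta(\hat v_i)=(1-i/m)\Theta(v_0)+(i/m)\Theta(v_m).
\]
Put $d_i=|\hat v_{i+1}-\hat v_i|$, $L=|v_m-v_0|$ and $\rho=1+|v_0|+|v_m|$. The $\hat v_i$ run monotonically from $v_0$ to $v_m$, so $\sum d_i=L$. By \eqref{eq:theta},
\[
d_i\max\{d_i,\rho-2L\}\le d_i(1+|\hat v_i|+|\hat v_{i+1}|)\lesssim L\rho/m.
\]
If $\rho\ge4L$, this gives $d_i\lesssim L/m$. Otherwise it gives $d_i^2\lesssim L^2/m$. In both cases $\sum d_i^4\lesssim m^{-3/2}L^4$.

Next, $|v_i-\hat v_i|^4\lesssim|\Theta(v_i)-\Theta(\hat v_i)|^2$ by \eqref{eq:theta}. The distance of a finite sequence from its affine interpolant is controlled by its second differences. Therefore
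\begin{multline*}
\sum_{i=0}^{m-1}|v_{i+1}-v_i|^4\le Cm^{-3/2}|v_m-v_0|^4\\
+C_m\sum_{i=1}^{m-1}|\Theta(v_{i+1})-2\Theta(v_i)+\Theta(v_{i-1})|^2,
\end{multline*}
with $C$ independent of $m$. Take $m=2^p$ and $v_i=v(l+i2^ky)$, and integrate in $l$:
\[
Q_k\le Cm^{-5/2}Q_{k+p}+C_mB_k.
\]
Multiply by $4^{-sk}$ and sum over $k$. The first term on the right contributes at most $Cm^{2s-5/2}\le Cm^{-1/4}$ times the left side of \eqref{eq:QB}. For a large fixed $m$ it is absorbed, which proves \eqref{eq:QB}.
\end{proof}

\begin{lem}\label{lem:Hs}
Assume \eqref{eq:g}, and let $0<s\le s_0(g)$, $\nu\ge0$ and $F\in\R$. Let $Z=(w,w_t)$ solve $w_{tt}-\Delta w+g(w_t)=\nu w_t+F$ with $Z(0)\in X^s$. Then
\[
V(\omega^sZ(t))\lesssim e^{2\nu t}\,V(\omega^sZ(0))\qquad\text{for all }t\ge0.
\]
\end{lem}

\begin{proof}
Let $a=h$ if $h>0$, and let $a>0$ be arbitrary if $h=0$. Set
\[
V_s(Z)=\sum_{j=1}^n\sum_{k\ge0}(2^ka)^{-2s}\,V(\delta^2_{2^kae_j}Z).
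\]
The energy identities for the second differences and Lemma~\ref{lem:diss} give $\dot V_s\le2\nu V_s$. In Fourier variables, $V_s$ is the energy with the weight
\[
16\sum_{j,k}(2^ka)^{-2s}\sin^4(\pi2^ka\xi_j).
\]
Since $0<s<2$, this weight is $\lesssim|\xi|^{2s}$. If $0<a\max_j|\xi_j|\le1/2$, it is also $\gtrsim|\xi|^{2s}$, as one sees from the term with $2^ka\max_j|\xi_j|\in(1/4,1/2]$. This covers all nonzero frequencies when $h>0$. When $h=0$, let $a\to0$ and use Fatou's lemma.
\end{proof}

\subsection{Dispersive estimates}
Fix $\zeta\in C_c^\infty(\R)$ with $\zeta=1$ on $[0,1]$ and $\zeta=0$ on $[4,\infty)$. For $\lambda\in\{1,2,4,\dots\}$, put
\[
S_\lambda=\zeta(\omega^2/\lambda^2),\qquad P_1=S_1,\qquad P_\lambda=S_\lambda-S_{\lambda/2}\quad(\lambda\ge2).
\]
Then $P_1q=\langle q\rangle$ and $S_{2\lambda}P_\lambda=P_\lambda$. Also $S_\lambda$ is the identity if $h\lambda\ge2\sqrt n$, so only the range $h\lambda\lesssim1$ matters.

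The convolution kernel on $\Lambda_h$ of a multiplier $m(\omega^2/\lambda^2)$ is the $\Z^n$-periodization of
\begin{equation}\label{eq:kernel}
\int m\big(\omega(\xi)^2/\lambda^2\big)e^{2\pi i\xi\cdot x}\,d\xi.
\end{equation}
Here $x\in h\Z^n$ and $\xi$ runs over the torus $(\R/D\Z)^n$; for $h=0$, both run over $\R^n$. If $m\in C_c^\infty$ and $h\lambda\lesssim1$, the derivatives of order $j$ of the symbol are $O(\lambda^{-j})$. Integration by parts then bounds \eqref{eq:kernel} by $C\lambda^n(1+\lambda|x|)^{-n-1}$. So these multipliers, and all $S_\lambda$, are uniformly bounded on $L^\infty$. In particular $\|P_\lambda q\|_\infty\lesssim\lambda^{-2}\|\Delta q\|_\infty$ for $\lambda\ge2$, and in every dimension
\begin{equation}\label{eq:elliptic}
\|q-\langle q\rangle\|_\infty\lesssim\|\Delta q\|_\infty.
\end{equation}

Let $\sigma>0$. If each $q_\lambda$ has spectrum in $\{\omega\le4\lambda\}$, Schur's test gives
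\begin{equation}\label{eq:balls}
\Big\|\sum_\lambda q_\lambda\Big\|_{H^\sigma}^2\lesssim\sum_\lambda\lambda^{2\sigma}\|q_\lambda\|_2^2.
\end{equation}
The symbol $\omega$ is subadditive. Hence \eqref{eq:balls} applies to both sums in the decomposition $pq=\sum_{\lambda\ge1} P_\lambda p\,S_\lambda q+\sum_{\lambda\ge2}S_{\lambda/2}p\,P_\lambda q$, and
\begin{equation}\label{eq:product}
\|pq\|_{H^\sigma}\lesssim\|p\|_{H^\sigma}\|q\|_\infty+\|p\|_\infty\|q\|_{H^\sigma}.
\end{equation}

The following Strichartz estimate is classical for $h=0$. Decay of lattice waves was studied in \cite{Schultz}. We need a frequency-localized bound that is uniform in $h$, and we give a direct proof.

\begin{lem}\label{lem:str}
If $n\le3$ and $\sigma'>(n+1)/4$, then
\[
\|e^{it\omega}P_\lambda q\|_{L^2(0,1;L^\infty)}\lesssim\lambda^{\sigma'}\|q\|_2.
\]
\end{lem}

\begin{proof}
We may assume that $\lambda\ge2$ and $h\lambda\lesssim1$. Write $P_\lambda^2=m_0(\omega^2/\lambda^2)$ with $m_0$ smooth and supported in $[1/4,4]$. Let $K(t,x)$ be the integral \eqref{eq:kernel} for the operator $e^{it\omega}P_\lambda^2$. We claim that, for $|t|\le1$,
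\begin{equation}\label{eq:K}
|K(t,x)|\lesssim
\begin{cases}
\lambda^n(1+\lambda|t|)^{-(n-1)/2}&\text{for all }x,\\
\lambda^n(\lambda|x|)^{-n-1}&\text{for }|x|\ge2.
\end{cases}
\end{equation}
Granting this, the periodization of $K$ has norm $O(\lambda^{(n+1)/2}\log\lambda)$ in $L^1(-1,1;L^\infty)$. The lemma then follows from the $TT^*$ argument and Young's inequality.

It suffices to prove \eqref{eq:K} for $h>0$, since we can let $h\to0$ in the integral. On the support of the symbol, $|\nabla\omega|\le2\pi$, and the derivatives of $\omega$ of order $j$ are $O(\lambda^{1-j})$. For $|x|\ge2$ the phase $t\omega+2\pi\xi\cdot x$ has gradient at least $\pi|x|$, and integration by parts gives the second bound.

For the first bound we use the Bessel function estimate
\begin{equation}\label{eq:bessel}
|J_k(z)|\lesssim(zd)^{-1/4},\qquad d=|z-k|,\quad z>0,\quad k=0,1,2,\dots.
\end{equation}
To check it, apply van der Corput's lemma to $J_k(z)=\pi^{-1}\int_0^\pi\cos(z\sin\theta-k\theta)\,d\theta$. The derivative of the phase is monotone. If $d>z$, it has modulus at least $d$, so $|J_k(z)|\lesssim\min\{1,1/d\}\le(zd)^{-1/4}$. If $d\le z$, split the integral at $\theta_0=(d/z)^{1/2}$ and at $3\pi/4$. The first derivative has modulus at least $d/2$ on the first piece and at least $z/2$ on the last. The second derivative has modulus $\gtrsim(zd)^{1/2}$ on the middle piece. The three contributions are $O(\min\{\theta_0,1/d\})$, $O((zd)^{-1/4})$ and $O(\min\{1,1/z\})$, which proves \eqref{eq:bessel}.

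The first bound in \eqref{eq:K} is trivial if $\lambda|t|\le1$. By symmetry, assume that $\rho=\lambda t\ge1$. By Fourier inversion in one variable,
\[
m_0(r)e^{i\rho\sqrt r}=\int_\R m_1(\tau)e^{i\tau r}\,d\tau.
\]
Van der Corput's lemma gives $|m_1|\lesssim\rho^{-1/2}$. Outside $I=[\rho/8,2\rho]$ there is no stationary point, and $|m_1(\tau)|\lesssim(\rho+|\tau|)^{-2}$. On the infinite lattice $h\Z^n$ we now write
\[
e^{it\omega}P_\lambda^2=S_{2\lambda}\int_\R m_1(\tau)e^{i\tau\omega^2/\lambda^2}\,d\tau.
\]
The symbol of $S_{2\lambda}$ has support of volume $O(\lambda^n)$. So $\R\setminus I$ contributes $O(\lambda^n/\rho)$ to $K$, which is acceptable for $n\le3$.

For $\tau\in I$ we discard $S_{2\lambda}$, which is bounded on $L^\infty$. The kernel of $e^{i\tau\omega^2/\lambda^2}$ factors over the coordinates. By \eqref{eq:bessel}, its modulus is
\[
\prod_{j=1}^n\frac1h\Big|J_{|x_j|/h}\Big(\frac{2\tau}{h^2\lambda^2}\Big)\Big|
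\lesssim\lambda^n\tau^{-n/4}\prod_{j=1}^n\big|2\tau-h\lambda^2|x_j|\big|^{-1/4}.
\]
Since $n/4<1$, H\"older's inequality bounds the integral of the last product over $I$ by $C\rho^{1-n/4}$. Thus $I$ contributes $O(\lambda^n\rho^{-1/2}\rho^{-n/4}\rho^{1-n/4})=O(\lambda^n\rho^{-(n-1)/2})$.
\end{proof}

From now on, $n\le3$ and $(n+1)/4<\sigma'<\sigma$. On a fixed time interval $[0,T]$, let $\cS$ be the Banach space with the norm
\[
\|q\|_\cS^2=\sum_\lambda\lambda^{2\sigma}c_\lambda(q)^2,\qquad
c_\lambda(q)=\|P_\lambda q\|_{L^\infty L^2}+\lambda^{-\sigma'}\|P_\lambda q\|_{L^2L^\infty}.
\]
It embeds in $L^\infty H^\sigma\cap L^2L^\infty$, and hence in $L^4L^4$. By \eqref{eq:product},
\begin{equation}\label{eq:multi}
\|q_1\cdots q_m\|_{L^1H^\sigma}\lesssim\|q_1\|_\cS\cdots\|q_m\|_\cS\qquad(m=2,3).
\end{equation}

Let $a_0,a_1\in\R$. Every solution of $z_{tt}-\Delta z+a_1z_t+a_0z=F$ satisfies, for any $t_0\in[0,T]$,
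\begin{equation}\label{eq:linear}
\|z_t\|_\cS+\|Az\|_\cS+\|z\|_\cS\lesssim\|(z,z_t)(t_0)\|_{X^\sigma}+\|F\|_{L^1H^\sigma}.
\end{equation}
Indeed, the $L^\infty L^2$ bounds are the energy estimates for $P_\lambda z$. The function $p=z_t+i\omega z$ solves $p_t=i\omega p+F-a_1z_t-a_0z$. Duhamel's formula and Lemma~\ref{lem:str} then give the $L^2L^\infty$ bounds for $z_t$ and $\omega z$. Applying these bounds to $A\omega^{-1}P_\lambda z$ and $\omega^{-1}P_\lambda z$, $\lambda\ge2$, gives those for $Az$ and $z$; the zero mode is constant in space. Finally, sum over $\lambda$ using Minkowski's inequality.

\subsection{Local controllability with bounded controls}
Elements of $\cS$ need not be bounded, but they are close to bounded functions. The device of truncating and then correcting the error by iteration is borrowed from de Leeuw, Kahane and Katznelson \cite{dLKK}.

\begin{lem}\label{lem:trunc}
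For every real $\phi\in\cS$ and $K\ge1$, there is a real $\phi^K$ with
\[
\|\phi^K\|_{L^\infty L^\infty}\lesssim K\|\phi\|_\cS,\qquad\|\phi-\phi^K\|_{L^2H^\sigma}\lesssim K^{-1}\|\phi\|_\cS.
\]
\end{lem}

\begin{proof}
Let $c_\lambda=c_\lambda(\phi)$, and ignore the indices with $c_\lambda=0$. Let $\phi_\lambda$ be $P_\lambda\phi$ truncated at the levels $\pm K\lambda^{\sigma'}c_\lambda$, and put $e_\lambda=P_\lambda\phi-\phi_\lambda$. Then $|e_\lambda|\le|P_\lambda\phi|^2/(K\lambda^{\sigma'}c_\lambda)$, so
\[
\|e_\lambda\|_{L^2L^2}\le\frac{\|P_\lambda\phi\|_{L^2L^\infty}\|P_\lambda\phi\|_{L^\infty L^2}}{K\lambda^{\sigma'}c_\lambda}\le\frac{c_\lambda}K.
\]
Set $\phi^K=\sum_\lambda S_{2\lambda}\phi_\lambda$. As $\sigma'<\sigma$, we have $|\phi^K|\lesssim K\sum\lambda^{\sigma'}c_\lambda\lesssim K\|\phi\|_\cS$. Since $\phi-\phi^K=\sum S_{2\lambda}e_\lambda$, the second estimate follows from \eqref{eq:balls}.
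\end{proof}

Consider a solution of \eqref{eq:wave} with constant velocity $r\in\R$, and add $\chi q$ to its control. The deviation $z$ from that solution satisfies
\begin{equation}\label{eq:dev}
Lz:=z_{tt}-\Delta z+az_t=\chi q-3\beta rz_t^2-\beta z_t^3,\qquad a=3\beta r^2-\alpha.
\end{equation}
Case (b) of the next result is needed only in Section~\ref{sec:2}.

\begin{prop}\label{prop:local}
Let $n\le3$, $\sigma>(n+1)/4$ and $r\in\R$. Assume that either
\begin{itemize}
\item[(a)] $\chi\equiv1$ and $h$ is arbitrary, or
\item[(b)] $h=0$, $0\le\chi\in C^\infty(\T^n)$, and $\{\chi>0\}$ satisfies the geometric control condition.
\end{itemize}
Then there are $T,\delta,C>0$, independent of $h$, with the following property. If $\epsilon=\|Y_0\|_{X^\sigma}+\|Y_1\|_{X^\sigma}\le\delta$, then some $q$ with $|q|\le C\epsilon$ takes \eqref{eq:dev} from the state $Y_0$ at time $0$ to the state $Y_1$ at time $T$.
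\end{prop}

\begin{proof}
Let $\cL q$ be the state at time $T$ of the solution of $Lz=\chi q$ with zero initial data. By \eqref{eq:linear}, $\cL:L^1H^\sigma\to X^\sigma$ is bounded.

\emph{Step 1: for each $Y\in X^\sigma$ there is $\phi$ with $\cL\phi=Y$ and $\|\phi\|_\cS\lesssim\|Y\|_{X^\sigma}$.}

In case (a), take $T=1$ and let $y$ solve $Ly=0$ with state $Y$ at time $1$. Let $\theta(t)$ be smooth, equal to $0$ near $0$ and to $1$ near $1$. By \eqref{eq:linear}, we can take
\[
\phi=L(\theta y)=2\theta'y_t+(\theta''+a\theta')y.
\]

In case (b), we use the Hilbert uniqueness method. The substitution $y=e^{at/2}z$ replaces $L$ by $L_0=\partial_t^2-\Delta-a^2/4$. By compactness, there are $\eta,T'>0$ such that $\{\chi>\eta\}$ meets every segment of length $T'$. Fix $T>T'$. The observability theorem of Bardos, Lebeau and Rauch \cite{BLR} (see \cite{LL} for potentials on closed manifolds) states that
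\[
\|(p,p_t)(T)\|_{L^2\times H^{-1}}^2\lesssim\int_0^T\!\!\int_{\T^n}\chi p^2\qquad\text{whenever }L_0p=0.
\]
Given $\Psi\in X^{-1}$, let $p$ solve $L_0p=0$ with state $\Psi$ at time $T$. Let $G\Psi\in X^0$ be the state at time $T$ of the solution of $L_0y=\chi p$ with zero initial data. At time $T$ we have $(y_t,p)-(y,p_t)=\iint\chi p^2$. By the Lax--Milgram lemma, $G:X^{-1}\to X^0$ is an isomorphism.

As in \cite{DL}, its inverse preserves regularity. Suppose that $G^{-1}:X^m\to X^{m-1}$ is bounded, and let $G\Psi\in X^{m+1}$. The operators $A_\tau=A(1+\tau A)^{-1}$, $0<\tau<1$, commute with $L_0$, and the commutators $[A_\tau,\chi]$ are uniformly bounded on $H^m$. Hence $\|GA_\tau\Psi-A_\tau G\Psi\|_{X^m}\lesssim\|\Psi\|_{X^{m-1}}$, and so $\|A_\tau\Psi\|_{X^{m-1}}\lesssim\|G\Psi\|_{X^{m+1}}$. Let $\tau\to0$. By induction and interpolation, $G^{-1}:X^\sigma\to X^{\sigma-1}$ is bounded.

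Now choose $\Psi$ so that $z=e^{-at/2}y$ has final state $Y$, and take $\phi=e^{-at/2}p$. Its norm in $\cS$ is estimated by applying \eqref{eq:linear} to $A^{-1}p$.

\emph{Step 2: a bounded approximate control.} Let $\cU=L^\infty L^\infty\cap L^1H^\sigma$, and put $B(Y)=\phi^K$, with $\phi$ from Step~1. For a large fixed $K$, Lemma~\ref{lem:trunc} gives
\begin{equation}\label{eq:B}
\|B(Y)\|_\cU\lesssim\|Y\|_{X^\sigma},\qquad\|\cL B(Y)-Y\|_{X^\sigma}\le\tfrac14\|Y\|_{X^\sigma}.
\end{equation}

\emph{Step 3: iteration.} Let $\rho$ be small, and let $\|Y_0\|_{X^\sigma}+\|q\|_\cU\le\rho$. By \eqref{eq:multi}, the map $v\mapsto3\beta rv^2+\beta v^3$ from the ball of radius $C\rho$ in $\cS$ to $L^1H^\sigma$ has Lipschitz constant $O(\rho)$. By \eqref{eq:linear} and the contraction principle, the solution of \eqref{eq:dev} with initial state $Y_0$ has $z_t\in\cS$, and $z_t$ is a Lipschitz function of $q\in\cU$. Its final state $\Phi(q)$ therefore satisfies $\|\Phi(0)\|_{X^\sigma}\lesssim\|Y_0\|_{X^\sigma}$ and
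\[
\|\Phi(q)-\Phi(q')-\cL(q-q')\|_{X^\sigma}\lesssim\rho\|q-q'\|_\cU.
\]
Following Graves \cite{Graves}, define
\[
q_0=0,\qquad E_i=Y_1-\Phi(q_i),\qquad q_{i+1}=q_i+B(E_i).
\]
For a small fixed $\rho$, \eqref{eq:B} gives $\|E_{i+1}\|_{X^\sigma}\le\frac12\|E_i\|_{X^\sigma}$ as long as $\|Y_0\|_{X^\sigma}+\|q_j\|_\cU\le\rho$ for $j\le i+1$. If $\delta$ is small, induction shows that this holds for all $i$, with $\|q_i\|_\cU\lesssim\epsilon$. The $q_i$ converge in $\cU$ to a control $q$ with $\Phi(q)=Y_1$.
\end{proof}

\subsection{Construction of the control}

\begin{proof}[Proof of Theorem \ref{thm:main1}]
Let $g=u_*-f$. As $s_0(g)>1\ge(n+1)/4$, we may assume that $s\le s_0(g)$. Fix $\sigma\in((n+1)/4,s)$.

First use the feedback $u=-u_*(w_t)$. Lemmas~\ref{lem:decay} and~\ref{lem:Hs} give $[Z(t)]_s\lesssim[Z_0]_s$ for all $t$. By H\"older's inequality,
\begin{equation}\label{eq:interp}
[Z]_\sigma\le[Z]_0^{1-\sigma/s}[Z]_s^{\sigma/s}.
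\end{equation}
So, for a given $\epsilon>0$, Lemma~\ref{lem:decay} yields $[Z(T_0)]_\sigma\le\epsilon$ at a time
\[
T_0\le C_\epsilon\big(1+V(Z_0)^{1/3}+\log(1+[Z_0]_s)\big).
\]

Next, apply Proposition~\ref{prop:local}(a) to $z=w-\langle w(T_0)\rangle$, with $r=0$ and $Y_1=0$. For a small $\epsilon$ independent of $h$, the control is bounded by $M$. At $T_1=T_0+1$, the function $w$ is constant in space and $w_t=0$.

The last phase is the trajectory planning of \cite{STT}. By symmetry, let $\bar v\ge0$. Until $T_2=T_1+2\bar v/M$, prescribe $w_t=M(t-T_1)/2$. The control is $M/2-f(w_t)$, which is admissible because $0\le f(w_t)\le F_*$. Let $w_2$ be the constant value of $w(T_2)$, and put $d=\bar\varphi-\langle\bar\varphi\rangle$ and $p(\theta)=3\theta^2-2\theta^3$. On $[T_2,T_2+\tau]$, prescribe
\[
w=w_2+\bar v(t-T_2)+p\Big(\frac{t-T_2}\tau\Big)d.
\]
The corresponding control is $u=\tau^{-2}p''d-p\Delta\bar\varphi-f(\bar v+\tau^{-1}p'd)$. By \eqref{eq:elliptic}, $\|d\|_\infty\lesssim M$. Since $f(\bar v)=0$, we get $|u|\le M-\mu+C/\tau$ for $\tau\ge1$. Take $\tau=1+C/\mu$, and let $u=-\Delta\bar\varphi$ after $T=T_2+\tau$. This proves \eqref{eq:time}.
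\end{proof}

\begin{rem}
To obtain $w=\varphi$ with no additive constant, take $d=\bar\varphi+\bar vT_2-w_2$ and $\tau=C(1+\|d\|_\infty)(1+1/\mu)$ instead. The time is still bounded independently of $h$, because $|w_2-\langle w(0)\rangle|\lesssim T_2(1+V(Z_0)^{1/2})$.
\end{rem}

\section{Proof of Theorem \ref{thm:main2}}\label{sec:2}

A feedback supported in $O$ cannot remove the self-propulsion outside $O$. We therefore pull on $O$ with a time-independent force, which drags the whole medium at a high speed $c$. The energy relative to this motion decays. The higher norms may grow, but only at a rate independent of $c$, while the energy of the rough part of the solution decays at a rate that is large with $c$. Hence the state becomes small in $X^\sigma$, and Proposition~\ref{prop:local} applies. We then reach the target along a path of uniformly moving states.

Let $g_1(r)=r+\beta r^3$, which satisfies \eqref{eq:g}. We may assume that $s\le s_0(g_1)$. Fix $\sigma\in((n+1)/4,s)$. Choose $c>1$ so large that $\gamma=\beta(c-1)^2/2-\alpha$ and $F^*=-f(c)$ satisfy
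\begin{equation}\label{eq:gamma}
\gamma\ge8,\qquad (2/\gamma)^{(1-\sigma/s)/2}\,e^{\alpha+1}\le\tfrac12,\qquad F^*>F_*.
\end{equation}
For $r\ge c-1$ and $y\in\R$, the inequality $3|ry|\le\frac52r^2+\frac9{10}y^2$ gives
\begin{equation}\label{eq:coercive}
(f(r)-f(r+y))\,y=y^2(3\beta r^2+3\beta ry+\beta y^2-\alpha)\ge\gamma y^2+\frac\beta{10}y^4.
\end{equation}

Since $M|O|>F^*$, there is $b\in C_c^\infty(O)$ with $\|b\|_\infty<M$ and $\langle b\rangle=F^*$. Let $\psi$ solve $-\Delta\psi=b-F^*$. Then $\psi+ct$ solves \eqref{eq:wave} with $u=b$. Let $w$ be the solution with the same control and data $Z_0$, and put $z=w-\psi-ct$ and $Z=(z,z_t)$. Thus
\begin{equation}\label{eq:z}
z_{tt}-\Delta z+f(c)-f(c+z_t)=0.
\end{equation}

\begin{lem}\label{lem:drag}
For every $\eta>0$ there is a time
\[
t\le C_\eta\big(1+V(Z_0)^{1/3}+\log(1+[Z_0]_s)\big)
\]
at which $[Z(t)]_\sigma\le2\eta$.
\end{lem}

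\begin{proof}
\emph{Step 1: global bounds.} By \eqref{eq:coercive}, Lemma~\ref{lem:decay} applies to \eqref{eq:z}. The function $z+ct$ satisfies the equation of Lemma~\ref{lem:Hs} with $g=g_1$, $\nu=\alpha+1$ and $F=F^*$. Together these lemmas give
\begin{equation}\label{eq:growth}
[Z(t)]_s\lesssim e^{(\alpha+1)t}(1+[Z_0]_s).
\end{equation}

\emph{Step 2: small regular solutions.} For $n\le3$, the space $H^2$ is an algebra contained in $L^\infty$. So \eqref{eq:z} is locally well posed in $X^2$, and its solutions $Z^*=(z^*,z_t^*)$ in $X^2$ satisfy
\[
\frac12\frac d{dt}[Z^*]_2^2\le-\big(3\beta c^2-\alpha-C[Z^*]_2-C[Z^*]_2^2\big)\|z_t^*\|_{H^2}^2.
\]
After decreasing $\eta$, we may assume the following. If $[Z^*]_2\le\eta$ initially, then $Z^*$ stays in $X^2$, the quantity $[Z^*]_2$ is nonincreasing, and $|z^*_t|\le1$.

\emph{Step 3: decay of the rough part.} Suppose that at some time $t_j$,
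\begin{equation}\label{eq:split}
Z(t_j)=Y_j+R_j,\qquad[Y_j]_2\le\eta,\qquad E_j:=V(R_j)\le1.
\end{equation}
Let $z^*$ solve \eqref{eq:z} with state $Y_j$ at time $t_j$. Put $d=z-z^*$ and $R=(d,d_t)$. Then
\[
d_{tt}-\Delta d=-G,\qquad G=f(c+z_t^*)-f(c+z_t^*+d_t),
\]
and $|G|\lesssim|d_t|+|d_t|^3$. By \eqref{eq:coercive}, on $I=[t_j,t_j+1]$ we have
\[
V(R)\le E_j,\qquad\int_I\Big(\gamma\|d_t\|_2^2+\frac\beta{10}\|d_t\|_4^4\Big)\le E_j.
\]
Let $\Pi$ be the orthogonal projection onto the frequencies $\omega\ge N$. Testing the equation for $d$ with $\Pi d$ and using \eqref{eq:sob}, we find
\begin{align*}
\int_IV(\Pi R)&=\int_I\|\Pi d_t\|_2^2-\frac12\Big[(\Pi d,d_t)\Big]_{t_j}^{t_j+1}-\frac12\int_I(\Pi d,G)\\
&\le\frac{E_j}\gamma+CN^{-1/4}\big(E_j+E_j^{5/4}\big).
\end{align*}
Fix $N$, independently of $j$ and $Z_0$, so that the right side is at most $2E_j/\gamma$. Choose $t_{j+1}\in I$ with $V(\Pi R(t_{j+1}))\le2E_j/\gamma$, and set
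\[
R_{j+1}=\Pi R(t_{j+1}),\qquad Y_{j+1}=Z^*(t_{j+1})+(1-\Pi)R(t_{j+1}).
\]
Then $Z(t_{j+1})=Y_{j+1}+R_{j+1}$, and
\[
[R_{j+1}]_0\le(2/\gamma)^{1/2}[R_j]_0\le\tfrac12[R_j]_0,\qquad[Y_{j+1}]_2\le[Y_j]_2+(1+N^2)[R_j]_0.
\]

\emph{Step 4: conclusion.} By Lemma~\ref{lem:decay}, there is $t_0\le C_\eta(1+V(Z_0)^{1/3})$ with $V(Z(t_0))\le1$ and $2(1+N^2)[Z(t_0)]_0\le\eta$. Start Step~3 with $Y_0=0$ and $R_0=Z(t_0)$. By induction, \eqref{eq:split} holds for all $j$, with $t_j\le t_0+j$. Using \eqref{eq:growth} and $s\le2$, we obtain
\[
[R_j]_0\lesssim(2/\gamma)^{j/2},\qquad[R_j]_s\lesssim e^{(\alpha+1)(t_0+j)}(1+[Z_0]_s).
\]
By \eqref{eq:interp} and \eqref{eq:gamma}, $[R_j]_\sigma\lesssim2^{-j}e^{(\alpha+1)t_0}(1+[Z_0]_s)$. Hence $[R_j]_\sigma\le\eta$ for some $j\le C_\eta(1+t_0+\log(1+[Z_0]_s))$. As $[Y_j]_\sigma\le\eta$, the time $t=t_j$ has the required property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main2}]
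By compactness, there is $0\le\chi\in C_c^\infty(O)$ such that $\{\chi>0\}$ satisfies the geometric control condition. Apply Lemma~\ref{lem:drag} with a small $\eta$, and then Proposition~\ref{prop:local}(b) with $r=c$ and $Y_1=0$. The control $b+\chi q$ is admissible because $\|b\|_\infty<M$. We arrive exactly at the state $(\psi,c)$, up to an additive constant in the position.

We finish with a continuation argument in the spirit of Coron and Tr\'elat \cite{CT}. As $r$ decreases from $c$ to $\bar v$, the states $(-f(r)\psi/F^*,r)$ join $(\psi,c)$ to $(0,\bar v)$. Each moves rigidly under the force $-f(r)b/F^*$, and $|f(r)|\le F^*$ on this interval. The states $(\theta\bar\varphi,\bar v)$, $0\le\theta\le1$, join $(0,\bar v)$ to the target and move rigidly under the forces $-\theta\Delta\bar\varphi$.

We have thus a continuous path in $X^\sigma$. All its holding forces vanish outside $O$ and have sup norm less than $M$. By Proposition~\ref{prop:local}(b), each point of the path has a neighborhood in which any state can be taken to any other, up to a constant in the position, by an admissible control vanishing outside $O$. By compactness, finitely many such steps lead from $(\psi,c)$ to $(\bar\varphi,\bar v)$. Their total duration does not depend on $Z_0$. Afterwards we use $u=-\Delta\bar\varphi$.
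\end{proof}

\section{Connection to optimal control: proof of Theorem \ref{thm:main3}}\label{sec:3}

The lower bounds express the fact that cubic friction slows down the relaxation of a large displacement. For every $u\in\cA_M$,
\[
\dot V=\alpha\|w_t\|_2^2-\beta\|w_t\|_4^4+(u,w_t)\le C-\tfrac\beta2\|w_t\|_4^4.
\]
Hence $\int_0^T\|w_t\|_4^4\lesssim V(Z_0)+T$. Suppose that the solution with data $Z_0=(w_0,w_1)$ lies in $\Gamma_h$ at time $T$. By \eqref{eq:elliptic} and H\"older's inequality, in every dimension,
\begin{equation}\label{eq:lower}
\|w_0-\langle w_0\rangle\|_4\le CM+2\int_0^T\|w_t\|_4\lesssim1+T^{3/4}(V(Z_0)+T)^{1/4}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main3}]
(i) The upper bound is Theorem~\ref{thm:main1} with $\bar\varphi=0$. For the lower bound, take $Z_0=(c_sR\cos2\pi l_1,0)$, where $c_s>0$ is so small that $[Z_0]_s\le R$ for all $h$. Then \eqref{eq:lower} gives $R\lesssim1+T^{3/4}R^{1/2}+T$. So $T\gtrsim R^{2/3}$ for large $R$.

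(ii) Let $w_1=0$, and let $w_0$ equal $h^{1-n/2}$ at one site and $0$ elsewhere. Then $V(Z_0)=n$, $\|w_0\|_4=h^{1-n/4}$ and $\langle w_0\rangle\le1$. Now \eqref{eq:lower} gives $h^{1-n/4}\lesssim1+T$.

(iii) In this part, constants may depend on $h$. The reflection $l\mapsto l'=(h-l_1,l_2,\dots,l_n)$ commutes with $\Delta$ and is not the identity. Let $H$ contain exactly one site from each pair $\{l,l'\}$ with $l\ne l'$. Let $x$ be the function of mean zero for which $-\Delta x$ equals $M$ on $H$, equals $-M$ on the mirror image of $H$, and vanishes elsewhere. Then $x(l')=-x(l)$. Put $Z^\epsilon=((1+\epsilon)x,\sqrt{\alpha/\beta})$, so that $Z^0\in\Gamma_h$.

Suppose that $u\in\cA_M$ takes $Z^\epsilon$, $0<\epsilon\le1$, into $\Gamma_h$ at a time $T\le1$. The function $y(l,t)=w(l,t)-w(l',t)-2x(l)$ is odd under the reflection. The velocities are bounded on $[0,1]$, uniformly in $u$ and $\epsilon$. So on $H$ we have
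\[
y_{tt}=\Delta y+a(l,t)y_t-\nu,\qquad|a|\le C,\qquad\nu=2M-u(l,t)+u(l',t)\ge0.
\]
Since $y_t$ vanishes at the times $0$ and $T$, we have $\int_0^T\nu=\int_0^T(\Delta y+ay_t)$ at each site of $H$. As $\nu\ge0$ and $y(0)=2\epsilon x$, the number $m=\max|y_t|$ satisfies
\[
m\le2\max_H\int_0^T|\Delta y+ay_t|\le CT(\epsilon+m).
\]
Thus there is $T_*\in(0,1]$, independent of $\epsilon$ and $u$, such that $T\le T_*$ implies $m\le CT\epsilon$ and
\[
-\Delta y(T)\ge2M\epsilon-CT^2\epsilon>0\quad\text{on }H.
\]
However, $\|\Delta w(T)\|_\infty\le M$ gives $-\Delta y(T)\le0$ on $H$. Therefore $U_h(Z^\epsilon)\ge T_*$ for all $\epsilon\in(0,1]$, while $U_h(Z^0)=0$.
\end{proof}

\section{Conclusion}\label{sec:4}
For $n\le3$ and data in $X^s$ with $s>(n+1)/4$, the condition $M>F_*$ gives exact flocking on all lattices and in the continuum, with a common time bound whose worst-case order in the size of the data is optimal. In the continuum, a sufficiently large bounded force on a region with the geometric control condition is enough.

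We do not know whether \eqref{eq:time} holds for $n=4$, or whether the time is bounded in terms of the energy alone when $n\le3$. We also do not know whether $F^*$ can be replaced by $F_*$ in Theorem~\ref{thm:main2}. That theorem makes no claim about lattices, where mesh-uniform exact control from a subregion can fail even for linear waves \cite{Zuazua}.

\end{document}
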